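# How to Rewind Long Counterexamples: Checkpoints, Short Witnesses and Nearly Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active automata learners can keep all witnesses short by using long prefixes of a counterexample as access sequences. Such a prefix need not be executed again if the state it reaches has been saved. We ask how many saved states, or checkpoints, are needed for this to pay off. For every fixed number $c$ of checkpoints, the optimal deterministic cost of turning a counterexample of length $m$ into one of length less than $2n$ is $m\cdot n^{2/(2c+1)}$ input symbols, up to logarithmic factors. Here $n$ bounds the number of states, $m\ge n^5$ is polynomial in $n$, and the alphabet is unrestricted. The first checkpoint thus lowers the overhead from $n^2$ to $n^{2/3}$. With $\lceil\log n\rceil$ checkpoints the cost is $\Theta(m\log n)$, and cost $\mathcal O(m)$ is attainable if and only if $c\ge n^{\Omega(1)}$. The last two results already hold for three inputs.

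## 1 Introduction

In Angluin's framework [1], a learner infers a hidden Mealy machine from output queries and from counterexamples to its hypotheses. For a machine with $n$ states and $k$ inputs, and counterexamples of length at most $m\ge n$, the algorithms TTT [8] and $L^{\#}$ [15] send

$$\mathcal O(kmn^2+nm\log m)$$

input symbols. Kruger [11] proved that long witnesses can force the first term on strategic $L^{\#}$. Her algorithm $L^{\#}_Z$ postpones long witnesses and replaces them by short ones before each equivalence query, but its worst-case bound is unchanged.

A query consists of an access sequence and a witness, and the learner can choose which of the two is long. Consider a coffee machine that is silent until it is asked for coffee after three coins. A hypothesis that is always silent has the counterexample

$$1\ \ \mathit{coffee}^{1000}\ \ 1\ \ \mathit{coffee}^{1000}\ \ 1\ \ \mathit{coffee}.$$

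By trying short words after ever shorter prefixes, the learner finds *1 coffee*, then *1 1 coffee*, and finally the counterexample *1 1 1 coffee*. Only the access sequences were long. This helps if the system can be saved and restored, as a virtual machine can. However, the learner moves through the counterexample from right to left, whereas the system only runs from left to right. We therefore ask:

*How many input symbols does it take to make a long counterexample short, if only $c$ states of the system can be stored at a time?*

For deterministic algorithms and $n^5\le m\le n^{\mathcal O(1)}$, we obtain the following answer. The tilde hides powers of $\log n$.

| Checkpoints | $0$ | $1$ | $2$ | fixed $c$ | $\lceil\log n\rceil$ |
|---|---|---|---|---|---|
| Symbols divided by $m$ | $\tilde\Theta(n^2)$ | $\tilde\Theta(n^{2/3})$ | $\tilde\Theta(n^{2/5})$ | $\tilde\Theta(n^{2/(2c+1)})$ | $\Theta(\log n)$ |

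Constant overhead is possible exactly when $c\ge n^{\Omega(1)}$. The upper bounds do not depend on $k$. The matching lower bounds for fixed $c$ use a large alphabet, and the other lower bounds use three inputs. They also apply to learners that ask further equivalence queries instead of shortening the counterexample.

**Related work.** Counterexample processing with long suffixes goes back to Rivest and Schapire [14]. Kearns and Vazirani [10] use long prefixes, Isberner and Steffen [9] treat both approaches as search problems, and Howar and Steffen [7] grow witnesses one symbol at a time. Theorem 3.1 below combines these ideas. Kruger, Garhewal and Vaandrager [12] prove general lower bounds on the number of queries. Henrix [6] used checkpoints to speed up learning in practice, and delta debugging [16] is the standard way to shorten failing tests. We know of no earlier bounds that relate symbol complexity to the number of checkpoints.

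Reversing a given computation with few checkpoints was solved by Griewank and Walther [4, 5]. We use Griewank's binomial schedule, and Lemma 4.3 is an analogue of its optimality for branching executions. Applying that schedule directly gives the exponent $1/c$. Our algorithms may edit the word and choose where to test it, so both bounds need further arguments.

**Approach.** Section 2 defines the model. Section 3 presents the algorithms, whose proofs are in Appendix A. Section 4 proves the lower bounds.

## 2 Preliminaries

### 2.1 Mealy Machines and Counterexamples

All machines are deterministic and complete, $n\ge2$, and logarithms are binary. We write $\delta^{\mathcal M}(x)$ for the state of $\mathcal M$ reached by the word $x$. For a nonempty word $v$, we write $\mathrm{out}^{\mathcal M}(q,v)$ for the last output produced by $v$ from state $q$. We omit $q$ if it is the initial state.

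**Definition 2.1.** A *counterexample* for a hypothesis $\mathcal H$ and a hidden machine $\mathcal M$ is a nonempty word $w$ with $\mathrm{out}^{\mathcal M}(w)\ne\mathrm{out}^{\mathcal H}(w)$.

Any word on which the output sequences differ has such a prefix, and one execution finds it. We also use the standard result of partition refinement [13]: a minimal machine with at most $n$ states has a *separating set* of fewer than $n$ words, each shorter than $n$, such that any two states differ in their last output on one of these words.

### 2.2 Checkpoints

**Definition 2.2.** An algorithm with $c$ *checkpoints* controls one copy of $\mathcal M$ and $c$ slots. A *step* sends one input symbol and returns the output. The algorithm may also *reset* $\mathcal M$, *save* the current state in a slot, or *restore* the state in a slot. It cannot inspect states. Its cost is the number of steps.

**Definition 2.3.** In the *shortening problem*, $\mathcal M$ and $\mathcal H$ have at most $n$ states. The algorithm receives $n$, $m$, $\mathcal H$ and a counterexample of length at most $m$. It must return a counterexample of length less than $2n$. We write $C_c(n,m)$ for the least worst-case cost of a deterministic algorithm with $c$ checkpoints.

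## 3 Handling Long Counterexamples with Checkpoints

### 3.1 Learning without Long Witnesses

We first record what moving the length into the access sequences achieves for a whole learning run.

**Theorem 3.1.** *With one checkpoint, a Mealy machine can be learned with at most $n$ equivalence queries, witnesses shorter than $n$, and $\mathcal O(kn^3+n^4+nm)$ input symbols.*

The term $nm$ is the cost of merely executing $n$ long counterexamples. However, this learner may spend that amount on a single one, because it passes over the counterexample again for each new witness. The rest of this section reduces the cost of a single counterexample.

### 3.2 Two Sub-routines

**Lemma 3.2.** *Let $xv$ be a counterexample with $v$ nonempty, and suppose that $\delta^{\mathcal M}(x)$ is available by a reset or restore. Without further slots, a procedure* Shrink *finds a nonempty $v'$ with $|v'|<2n$ such that $xv'$ is a counterexample, at cost $\mathcal O(n^2|v|)$.*

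In particular, $C_0(n,m)=\mathcal O(n^2m)$.

**Lemma 3.3 (Griewank [4]).** *Let a word be divided into $g\le\binom{d+r}{r}$ segments. With $d$ slots, the states at the left ends of the segments can be made available one after another, from right to left, while executing each segment at most $r$ times.*

### 3.3 Main Loop of Rewind

The algorithm Rewind uses $c\ge1$ checkpoints and integer parameters $r\ge1$ and $1\le p\le n$. We assume $m\ge n^5$, and we first minimize $\mathcal H$.

Let $N=n^3$. Write the counterexample as $y_1\cdots y_Na$, where $a$ is a symbol and each *block* $y_i$ has length at most $b=\lceil m/N\rceil$. The *positions* are $0,\dots,N$.

**Definition 3.4.** A nonempty word $v$ *covers* position $i$ if $y_1\cdots y_iv$ is a counterexample. A set of words covers $i$ if one of its members does.

If $v$ covers $i$, then $y_iv$ covers $i-1$. Rewind maintains a set $R$ of words shorter than $2n$. Initially $R$ consists of $a$ and a separating set for $\mathcal H$, so it covers $N$. The goal is to cover $0$.

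We divide the blocks as evenly as possible into

$$g=\min\left\{\binom{c-1+r}{r},\ \lceil n/p\rceil\right\}$$

segments and visit them from right to left, using Lemma 3.3 with $c-1$ slots. In a segment with left end $l$, we use the remaining slot to repeat the following round.

**(Scan)** Execute the segment. At each position, save the state and test the words of $R$ that have not been tested there before, restoring after each test. Stop at the first position $e$ covered by $R$. If $e=l$, the segment is finished.

**(Search)** Execute the segment up to $z=\max\{l,e-pn^2\}$ and save the state. All tests in this phase start from it. Choose $v\in R$ covering $e$, and put $i_1=e-1$, $v_1=y_ev$ and $j=1$. While $j<p$ and $V=\{v_1,\dots,v_j\}$ does not cover $z$:

1. By binary search between $z$ and $i_j$, find a position $i_{j+1}$ that $V$ does not cover, such that some $v'\in V$ covers $i_{j+1}+1$.
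2. Put $v_{j+1}=y_{i_{j+1}+1}v'$ and increase $j$.

The positions $i_1,\dots,i_j$ are now *marked*. They are covered by $v_1,\dots,v_j$, respectively. The round is *full* if $j=p$. Otherwise it is *partial*, and one of these words covers $z$.

**(Store)** Execute the segment again. At each position marked in this round, and at $z$ if the round is partial, save the state, apply Shrink to the covering word, and add the result to $R$.

The two ways of testing complement each other. A scan is expensive to start, but it can test all old words almost for free. A search avoids returning to $l$, but each of its tests is expensive, so it only tests new words.

**Lemma 3.5.** *Rewind marks at most $n$ positions and performs $\mathcal O(n/p)$ rounds. On termination, $R$ contains a counterexample.*

### 3.4 Complexity Analysis

**Theorem 3.6.** *For $c,r\ge1$, $1\le p\le n$ and $m\ge n^5$,*

$$C_c(n,m)=\mathcal O\left(m\left(r+\frac{n}{p\binom{c-1+r}{r}}+p(p-1)\log n\right)\right).$$

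**Corollary 3.7.** *Let $m\ge n^5$.*

1. *For fixed $c\ge0$, we have $C_c(n,m)=\mathcal O\big(m\,(n\sqrt{\log n})^{2/(2c+1)}\big)$.*
2. *For $c=\lceil\log n\rceil$, we have $C_c(n,m)=\mathcal O(m\log n)$.*
3. *For fixed $\epsilon>0$ and $c\ge n^\epsilon$, we have $C_c(n,m)=\mathcal O(m)$.*

## 4 Lower Bound Proofs

The hidden machine will be a chain of $s$ locks. Each lock has about $\sqrt T$ states and survives $T$ attempts to shorten the word that opens it. We first construct the locks. We then bound how many attempts can be made cheaply with $c$ checkpoints.

### 4.1 Words That Resist Editing

**Definition 4.1.** A word $U\in\Sigma^+$ is *$(\kappa,T,B)$-robust* if the following holds. For every set $F$ of fewer than $T$ words different from $U$, and every set $G$ of at most $B$ words of length at most $|U|/16$, some DFA with at most $\kappa$ states accepts $U$ and rejects all words in $F\cup G$.

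**Lemma 4.2.** *Let $T\ge1$, $B\ge2$, $h=\lceil\log B\rceil$ and $L\ge4h$.*

1. *Over $L$ letters, there is an $(\mathcal O(h\sqrt T),T,B)$-robust word of length $L$.*
2. *Over two letters, there is an $(\mathcal O(h\log L),1,B)$-robust word of length between $L/4$ and $L$.*

*Proof.* (1) Let $U=a_1\cdots a_L$ consist of distinct letters. We reject $F$ by graph colouring, a technique familiar from adversaries for equality tests [3].

For $X=a_{j_1}\cdots a_{j_f}\in F$, put $j_0=0$ and $j_{f+1}=L+1$. Since $X\ne U$, some $u$ has $j_{u+1}\ne j_u+1$. Choose one such $u$ and add the edge $\{j_u,j_{u+1}-1\}$ to a graph on $\{0,\dots,L\}$. A graph with chromatic number $x$ has at least $\binom x2$ edges. Hence this graph has a proper colouring $\chi$ with at most $\sqrt{2T}+1$ colours.

Take the colours and a sink as states, with initial state $\chi(0)$ and accepting state $\chi(L)$. The letter $a_j$ sends $\chi(j-1)$ to $\chi(j)$ and every other state to the sink. This DFA accepts $U$. After the first $u$ letters of $X$, it is in $\chi(j_u)$ or in the sink. To continue or accept, it would have to be in $\chi(j_{u+1}-1)$. So it rejects $X$.

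Next, draw $h$ letters independently and uniformly. A given word of $G$ contains all of them with probability at most $16^{-h}<1/B$. Thus some subsequence of $U$ of length at most $h$ is a subsequence of no word in $G$. A DFA with at most $h+1$ states tests for it. The product of the two DFAs is as required.

(2) Let $\ell\ge1$ be maximal with $h2^{\ell+1}\le L$. Let $D$ be a de Bruijn word of length $2^\ell+\ell-1$, which contains every binary word of length $\ell$. Put $U=D^h$, so that $L/4\le|U|\le L$.

Say that a word *opens* a tuple in $(\{0,1\}^\ell)^h$ if it contains the entries as disjoint factors in the given order. A chain of string-matching automata tests this with $h\ell+1$ states. The word $U$ opens all $2^{\ell h}$ tuples. An opened tuple is determined by $h$ starting positions, so a word of $G$ opens at most

$$\binom{\lfloor h2^\ell/8\rfloor}{h}\le\left(\frac{\mathrm e\,2^\ell}{8}\right)^h<\frac{2^{\ell h}}{B}$$

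tuples. Some tuple is therefore opened by no word of $G$. The set $F$ is empty because $T=1$. □

### 4.2 Counting Runs

Let the inputs be $\Sigma\cup\{\diamond\}$ and fix $s\ge1$. The *execution tree* of an algorithm starts as a single root. Each step creates a fresh child of the current node and moves to it, even if the same word was executed before. A reset moves to the root, and slots hold nodes. The cost is the number of edges.

A *run* is a path from the root labelled $X_1\diamond\cdots X_s\diamond$, with all $X_j\in\Sigma^*$. Its *$j$-node* is the node just after its $j$-th $\diamond$, and its $0$-node is the root.

Consider any distinct runs $\rho_1,\dots,\rho_K$, listed in order of completion. Let $\nu_t(j)$ be the number of distinct $j$-nodes on $\rho_1,\dots,\rho_t$. This number is nondecreasing in both $t$ and $j$. Let $f_t<s$ be the largest $j$ for which the $j$-node of $\rho_t$ lies on an earlier run of the list, with $f_1=0$.

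**Lemma 4.3.** *For an algorithm with $c$ checkpoints and any integer $\theta\ge1$, fewer than $\binom{\theta+c+1}{c+1}$ indices $t$ satisfy $\nu_t(f_t+1)\le\theta$.*

*Proof.* For $t<t'$, let $d_t(t')$ be the largest $j$ for which the $j$-node of $\rho_{t'}$ lies on one of $\rho_1,\dots,\rho_t$, with $d_0(t')=0$. Put

$$D_t=\{0\}\cup\{d_t(t'):t'>t\}.$$

We first show that $|D_t|\le c+1$. This is clear for $t=0$. Otherwise, consider the moment at which $\rho_t$ is completed, and let $x$ be the last node of $\rho_{t'}$ that exists then. The algorithm must return to $x$ later, and $x$ is not the end of $\rho_t$. Steps only lead to fresh nodes, so at this moment $x$ is the root or is held in a slot. The node $x$ determines $d_t(t')$, which proves the claim.

Write $D_t=\{b_0<b_1<\cdots\}$. Let $\Phi_t$ be the sequence of the values $\min\{\theta,\nu_t(b_u+1)\}$, padded with $\theta$ to length $c+1$. It is a nondecreasing sequence over $\{0,\dots,\theta\}$, and there are $\binom{\theta+c+1}{c+1}$ such sequences.

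We compare $\Phi_{t-1}$ with $\Phi_t$. Write $D_{t-1}=\{b_0<b_1<\cdots\}$ from now on, and let $u$ be the index with $b_u=d_{t-1}(t)=f_t$. We have

$$\nu_t(j)=\nu_{t-1}(j)+1\qquad\text{for all }j>b_u.$$

For $t'>t$, the number $d_t(t')$ either equals $d_{t-1}(t')$ or exceeds $b_u$. Hence all elements of $D_t$ up to $b_u$ belong to $D_{t-1}$. For each $u'\le u$, the element of $D_t$ with index $u'$ is therefore absent or at least $b_{u'}$. So entries $0,\dots,u$ of the sequence do not decrease.

If $\nu_t(f_t+1)\le\theta$, then entry $u$ of $\Phi_{t-1}$ is below $\theta$, and it strictly increases. Otherwise entries $u,\dots,c$ equal $\theta$ in both sequences. Thus $\Phi_t$ never decreases lexicographically, and it increases at every index that the lemma counts. □

### 4.3 A Lower Bound Symbol Complexity for Shortening

**Theorem 4.4.** *There is a constant $\gamma>0$ with the following property. Let $c\ge0$ and $r,T\ge1$ be integers, let $m\ge n^5$, and put $\beta=\binom{r+2T+c+1}{c+1}$. Then*

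$$\beta\log m\le\gamma n\sqrt T\quad\text{implies}\quad C_c(n,m)\ge rm/256.$$

*If $T=1$ and $\beta\log^2m\le\gamma n$, the bound holds for machines with three inputs.*

*Proof.* We use the parameters

$$s=4\lceil\beta/T\rceil,\qquad B=m^2,\qquad L=\lfloor m/s\rfloor-1.$$

Since $\beta>r+2T$, we have $s\le8\beta/T$, and the assumption gives $\sqrt T\le\gamma n/2$. For small $\gamma$, it follows that $n$ is large, $s\le n$ and $r\le n^2$. In particular, $L\ge m/(2s)\ge4\lceil\log B\rceil$.

Lemma 4.2 provides a $(\kappa,T,B)$-robust word $U$ with $m/(8s)\le|U|\le L$. Here $\kappa=\mathcal O(\sqrt T\log m)$ for the first statement and $\kappa=\mathcal O(\log^2m)$ for the second. In both cases $s\kappa+1\le n$ for small $\gamma$. Put $\Lambda=|U|/16$. Then

$$\Lambda\ge m/(128s)\ge2n.$$

*The machines.* Let $A_1,\dots,A_s$ be DFAs with at most $\kappa$ states that accept $U$. We call them *stages*. The machine $\mathcal M$ consists of their disjoint union and a sink, and starts in the initial state of $A_1$. For $j<s$, the input $\diamond$ leads from the accepting states of $A_j$ to the initial state of $A_{j+1}$. All other $\diamond$-transitions lead to the sink. The output is $1$ on the $\diamond$-transitions from accepting states of $A_s$, and $0$ elsewhere.

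The hypothesis has one state and always outputs $0$. The counterexamples are exactly the words $X_1\diamond\cdots X_s\diamond$ in which each $A_j$ accepts $X_j$. The algorithm receives $w=(U\diamond)^s$, which has length at most $m$. Suppose that it always takes fewer than $rm/256$ steps.

*The adversary.* For each stage $j$, the adversary keeps a set $F_j$, initially empty. A *candidate* for stage $j$ is a DFA with at most $\kappa$ states that accepts $U$ and rejects $F_j$. Some runs will be declared *critical* for a stage. A stage is *open* until $T$ runs have been critical for it.

A step that does not complete a run gets output $0$. When a run $X_1\diamond\cdots X_s\diamond$ is completed, the first applicable case is used:

1. For some $j$, no candidate accepts $X_j$. Answer $0$.
2. Some open stage $j$ has $|X_j|\le\Lambda$. Add $X_j$ to $F_j$ and answer $0$.
3. For some $j$, a candidate rejects $X_j$. Take the least such $j$, add $X_j$ to $F_j$ and answer $0$. If $j$ was open, the run is critical for $j$.
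4. Otherwise answer $1$.

Candidate sets only shrink, so every choice of one candidate per stage agrees with all answers so far. Case 3 leaves a candidate by its condition. In case 2, the set $F_j$ consists of fewer than $T$ words from case 3, all different from $U$, and fewer than $rm/256\le B-1$ words of length at most $\Lambda$. Robustness then provides a candidate.

The algorithm finally returns a word $X_1\diamond\cdots X_s\diamond$ of length less than $2n\le\Lambda$. If some stage $j$ were still open, robustness would provide a candidate that also rejects this $X_j$. The algorithm would then be wrong on a machine consistent with all answers. Hence every stage has exactly $T$ critical runs.

Critical runs have two properties.

- **(P1)** A critical run has $|X_j|>\Lambda$ for every stage $j$ that is open when the run is completed. Otherwise case 2 would have applied.
- **(P2)** A run critical for $j$ does not share its $j$-node with an earlier critical run. Suppose that it did, and that the earlier run was critical for $j'$. If $j'\le j$, then $X_{j'}\in F_{j'}$, so case 1 would apply. If $j'>j$, then all candidates for $j$ already accepted $X_j$, by the minimality of $j'$, so case 3 could not select $j$.

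*The cost.* Let $r_j$ count the distinct $(j-1)$-nodes on all critical runs up to and including the last one for stage $j$. By (P1), each of these nodes starts a path of more than $\Lambda$ edges without $\diamond$. All these paths are edge-disjoint, so the cost is at least $\Lambda\sum_jr_j$.

Let $J=\{j:r_j\le r\}$. We apply Lemma 4.3 to the $T|J|$ runs that are critical for stages in $J$. Form $\lfloor|J|/2\rfloor$ disjoint groups of $2T$ consecutive runs from this list.

Consider one group. Let $j$ be the largest stage that occurs in it, and let $\rho_{t_0}$ be a run of the group that is critical for $j$. Then $\nu_{t_0}(j-1)\le r_j\le r$. At least $T$ runs $\rho_t$ of the group are critical for stages below $j$. For each of them, (P2) gives $f_t+1\le j-1$, and so

$$\nu_t(f_t+1)\le\nu_t(j-1)\le\nu_{t_0}(j-1)+2T\le r+2T.$$

Lemma 4.3 with $\theta=r+2T$ yields $T\lfloor|J|/2\rfloor<\beta$, and hence $|J|<s/2$. The cost therefore exceeds $\Lambda rs/2\ge rm/256$, a contradiction. □

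### 4.4 Matching Bounds and a Lower Bound for Learning

**Corollary 4.5.** *Fix $d\ge5$, and let $n^5\le m\le n^d$ with $n$ sufficiently large.*

1. *For fixed $c\ge0$, we have $C_c(n,m)=\Omega\big(m\,(n/\log n)^{2/(2c+1)}\big)$.*
2. *For $c=\lceil\log n\rceil$, we have $C_c(n,m)=\Omega(m\log n)$, even for three inputs.*
3. *Cost $\mathcal O(m)$ requires $c\ge n^{\Omega(1)}$, even for three inputs.*

*Proof.* (1) Take $T=r$. Then $\beta\le(4r)^{c+1}$, so Theorem 4.4 applies whenever $4^{c+1}r^{c+1/2}\log m\le\gamma n$. Choose the largest such $r$.

(2) Take $T=1$ and $r=\lfloor\epsilon c\rfloor$. For a small constant $\epsilon>0$ and large $n$,

$$\beta=\binom{r+c+3}{r+2}\le\left(\frac{\mathrm e(r+c+3)}{r+2}\right)^{r+2}\le\sqrt n,$$

so the second statement of the theorem applies.

(3) Suppose that the cost is at most $Km$ for an integer $K$. Take $T=1$ and $r=256K+1$. The condition of the second statement must fail, so $(c+2)^{r+2}\ge\beta>\gamma n/\log^2m$. □

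Together with Corollary 3.7, this proves the table in the introduction. Equivalence queries, which leave the learner's copy of $\mathcal M$ and its slots unchanged, do not avoid this cost.

**Corollary 4.6.** *The bounds of Theorem 4.4 also hold for deterministic learners with $c$ checkpoints that ask at most $m$ equivalence queries, each with at most $n$ states. The teacher needs only one word longer than $n$ as a counterexample.*

*Proof.* We extend the adversary for as long as some stage $j$ is open. If a hypothesis does not output $1$ at the end of $w$, return $w$. Otherwise it has a reachable transition with output $1$, so it outputs $1$ at the end of some word $u$ with $|u|\le n$. Return $u$. If $u$ has a prefix $X_1\diamond\cdots X_s\diamond$, also add $X_j$ to $F_j$. All remaining machines then output only zeros on $u$.

Since $rm/256+m<B$, robustness still provides candidates. The learner cannot finish while a stage is open, and the cost calculation is unchanged. □

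## 5 Conclusion and Future Work

Long witnesses can always be traded for long access sequences, and we have determined how the cost of a long counterexample then depends on the number of checkpoints. The exponent $1/(c+\frac12)$ has a simple origin. With overhead $r$, the checkpoints can serve about $r^c$ places in the counterexample. About $r$ tests are affordable near each place, and a lock with about $\sqrt r$ states withstands that many tests.

Several questions remain open. For three inputs and fixed $c$, Theorem 4.4 gives only the exponent $1/(c+1)$, against our upper bound $1/(c+\frac12)$. We have not determined the randomized cost, the exact logarithmic factors, or the cost for $m<n^5$. Finally, we have not implemented the algorithms. The padded counterexamples of [11] would be a natural first benchmark.

## A Omitted Proofs

### Theorem 3.1

The learner keeps a set $E$ of nonempty witnesses, initially empty and always closed under nonempty suffixes. The *row* of a word $u$ is $(\mathrm{out}^{\mathcal M}(ue))_{e\in E}$. It depends only on $\delta^{\mathcal M}(u)$.

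Starting from $S=\{\varepsilon\}$, the learner adds a one-symbol extension of a word in $S$ whenever its row is new. When none remains, it builds $\mathcal H$ with state set $S$ and initial state $\varepsilon$. The $a$-transition from $u$ has output $\mathrm{out}^{\mathcal M}(ua)$ and leads to the member of $S$ with the row of $ua$. Induction on $|e|$ gives

$$\mathrm{out}^{\mathcal H}(u,ae)=\mathrm{out}^{\mathcal M}(uae)\qquad\text{for }u\in S,\text{ inputs }a,\ e\in E\cup\{\varepsilon\}.\tag{1}$$

Let $w$ be a counterexample, $x_i$ its prefix of length $i$, and $u_i=\delta^{\mathcal H}(x_i)$. Call $i$ *bad* if $i=|w|$ or the rows of $x_i$ and $u_i$ differ. Since $0$ is not bad, there is an $i$ that is not bad while $i+1$ is. Write $x_{i+1}=x_ia$. By (1), there is an $e\in E\cup\{\varepsilon\}$ for which $x_iae$ is a counterexample. Again by (1),

$$\mathrm{out}^{\mathcal M}(u_iae)=\mathrm{out}^{\mathcal H}(x_iae)\ne\mathrm{out}^{\mathcal M}(x_iae).$$

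The learner adds $ae$ to $E$, rebuilds $\mathcal H$ and asks again. The new witness separates two states of $\mathcal M$ that had equal rows, so this happens at most $n-1$ times. All witnesses have length at most $|E|<n$. The rows and outputs of $S$ and its extensions cost $\mathcal O(kn^3)$ in total.

With a checkpoint at $x_i$, testing whether $i$ is bad costs at most $n^2$. One pass over $w$ can test $\lceil m^{1/3}\rceil$ evenly spaced indices of an interval whose right end is bad and whose left end is not. Three passes reduce this interval to length one. Each counterexample thus costs $\mathcal O(m+n^2m^{1/3})=\mathcal O(m+n^3)$. □

### Lemma 3.2

While $|v|\ge2n$, Shrink performs the following sweep. Split $v$ as evenly as possible into $K=\min\{|v|,8n\}$ nonempty pieces $z_1\cdots z_K$. Put $u=z_K$ and $i=K-1$. Find the least $j\le i$ for which $xz_1\cdots z_ju$ is a counterexample. The value $j=i$ always qualifies. If $j=0$, replace $v$ by $u$ and end the sweep. Otherwise put $u\leftarrow z_ju$ and $i\leftarrow j-1$, and repeat.

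We bound the number of iterations by the usual rank argument for weighted automata [2]. Identify the outputs with distinct rationals, and use one coordinate for each state of $\mathcal M$ and each state of $\mathcal H$. Let $\alpha(y)$ be the unit vector of $\delta^{\mathcal M}(y)$ minus that of $\delta^{\mathcal H}(y)$. Let $\omega(u)$ list the last output on $u$ from each state. Then $yu$ is a counterexample exactly when $\alpha(y)\cdot\omega(u)\ne0$.

Let $x_t$ be the prefix $xz_1\cdots z_j$ found in iteration $t$, and let $u_t$ be the suffix tested in that iteration. We have $\alpha(x_t)\cdot\omega(u_t)\ne0$. The minimality of $j$ gives $\alpha(x_{t'})\cdot\omega(u_t)=0$ for $t'>t$. So the vectors $\alpha(x_t)$ are linearly independent. They have at most $2n$ coordinates, which sum to zero. Hence there are at most $2n-1$ iterations, and the final $u$ has at most $2n-1$ pieces.

A sweep thus makes at most $16n^2$ tests, each of cost at most $|v|$. If $|v|\le8n$, the pieces are single symbols and Shrink ends. Otherwise each piece has length at most $|v|/(4n)$, so the length is at least halved. The costs sum to $\mathcal O(n^2|v|)$. □

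### Lemma 3.3

We use induction, assuming that the state at the left end of the word is available. The case $g=1$ is immediate. Otherwise $d,r\ge1$, and Pascal's identity lets us write $g=g_1+g_2$ with

$$1\le g_1\le\binom{d+r-1}{r-1},\qquad 1\le g_2\le\binom{d-1+r}{r}.$$

Execute the first $g_1$ segments and save the state. Handle the last $g_2$ segments with parameters $(d-1,r)$. Then release the slot and handle the first $g_1$ segments with parameters $(d,r-1)$. □

### Lemma 3.5

When a segment is entered, its right end is covered by $R$, because it is $N$ or the left end of the segment just finished. So every scan finds a position $e$.

Consider two marks $i$ and $i'$, made in this order. Some word covers $i$ but not $i'$. If both belong to one round, the word $v_j$ with $i=i_j$ does so. Otherwise the word stored in $R$ for $i$ does so, because $i'$ lies in the interval $[l,e)$ of its round, where $R$ covers no position.

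Suppose that $\mathcal M$ is in the same state at $i$ and $i'$. Neither position is covered by the separating set of $\mathcal H$. The states of $\mathcal H$ at $i$ and $i'$ therefore both agree with this state of $\mathcal M$ on the separating set, so they are equal. But then the same words cover $i$ and $i'$, a contradiction. Thus there are at most $n$ marks, and at most $n/p$ full rounds.

The position $e$ never increases. After a partial round, either the next scan finishes the segment or $e$ drops by at least $pn^2$. There are therefore at most $g+N/(pn^2)=g+n/p$ partial rounds, in addition to the $g$ final scans. Since $g\le\lceil n/p\rceil$, the total is $\mathcal O(n/p)$. After the last segment, $R$ covers $0$ and so contains a counterexample. □

### Theorem 3.6

Each round that reaches (Store) makes at least one mark and adds at most one more word than it makes marks. By Lemma 3.5, there are at most $2n$ calls of Shrink, and $|R|\le3n$. We use $b\le2m/n^3$ and $n^5\le m$ to bound five costs.

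- The schedule of Lemma 3.3 costs at most $rm$.
- Each round executes its segment at most three times, at cost $\mathcal O(m/g)$. The total is $\mathcal O(mn/(pg))$.
- Scans test each word of $R$ at most once per position, at total cost $(N+1)\cdot3n\cdot2n=\mathcal O(m)$.
- A search makes $\mathcal O(p(p-1)\log n)$ tests, each of cost at most $(pn^2+p)b+2n=\mathcal O(pm/n)$. Over $\mathcal O(n/p)$ rounds, this is $\mathcal O(m\,p(p-1)\log n)$.
- Shrink is called on words of length at most $pb+2n$, at total cost $\mathcal O(n^3(pb+n))=\mathcal O(pm)$.

The theorem follows from $n/(pg)\le1+n/\big(p\binom{c-1+r}{r}\big)$ and $p\le1+p(p-1)$. □

### Corollary 3.7

(1) Lemma 3.2 covers $c=0$. For $c\ge1$, take

$$r=\left\lceil(n\sqrt{\log n})^{2/(2c+1)}\right\rceil,\qquad p=\left\lceil\sqrt{r/\log n}\right\rceil.$$

Then $p(p-1)\log n=\mathcal O(r)$. Since $\binom{c-1+r}{r}\ge r^{c-1}/(c-1)!$, the middle term of Theorem 3.6 is also $\mathcal O(r)$.

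(2) Take $p=1$ and $r=c$, and use $\binom{2c-1}{c}\ge2^{c-1}\ge n/2$.

(3) Take $p=1$ and $r=\lceil1/\epsilon\rceil$, and use $\binom{c-1+r}{r}\ge c^r/r!\ge n/r!$. □
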